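# The Minimum Number of Firings for Event-Triggered Control with Noisy Thrusters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often a controller must fire to keep a system in a bounded region when every firing adds a random execution error. We consider controllable discrete-time linear plants with state feedback, one common trigger, and i.i.d. bounded errors with a bounded density. For a large enough region and no process noise, the least expected number of firings in $H$ steps is zero, of order $H/\ln H$, or of order $H$. An algebraic test, involving a rank condition and a root-of-unity condition, decides which case occurs. With nonresonant sampling, the Hill–Clohessy–Wiltshire (HCW) equations fall in the intermediate case, so their firing rate can tend to zero.

For the unperturbed nonlinear two-body problem with isotropic errors and exact state knowledge, we also find the leading constant. Staying within distance $R$ of a target for a long time $t$ takes $3\eta t/(R\ln t)$ firings on average, where $\eta$ is the harmonic mean of the error magnitude. The relative error in this constant vanishes when $R$ is small compared with the orbit and the execution errors and initial offset are small compared with $R$, in orbital units. The constant is the same for every circular or elliptic orbit.

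## Nomenclature

| Symbol | Meaning |
|---|---|
| $u,\ \xi$ | commanded impulse, execution error |
| $\delta,\ \varepsilon$ | bounds on the execution error and on the process noise |
| $H,\ N_H$ | horizon, number of firings before $H$ |
| $R$ | radius of the admissible region |
| $n,\ T$ | mean motion, sampling period |

## 1 Introduction

Inspection, servicing and formation flying require a chaser to remain near a target for long periods. Each correction wears the thrusters and interrupts operations, so the number of firings is a resource in its own right. The standard model for these phases is given by the HCW equations [2] with impulsive inputs.

Event-triggered control [3] saves firings by letting the state decide when to act. Hybrid and event-based laws for rendezvous and hovering appear in [4, 5]. Del Carro, Portilla, Seuret and Vazquez [1] co-design a linear gain and a quadratic trigger through linear matrix inequalities, with the aim of minimizing the number of firings. They test the law on two-body dynamics, with a thrust error that is present only when the trigger is on. In that test it fires at 48% to 71% of the sampling instants. They give no lower bound on the count, and they leave elliptic orbits and the minimum impulse bit for future work.

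Existing results on event rates mainly concern exact actuators. Åström and Bernhardsson [6] compare event-based and periodic impulses for scalar diffusions. Antunes and Hespanha [7] prove a limitation for the $\ell_2$ gain, Nishida and Okano [8] improve on periodic linear-quadratic control, and Gleizer and Mazo [9] compute average rates of given triggers. Execution errors are standard in mission analysis [10, 11], and impulse control with random outcomes is studied in [12, 13].

The closest earlier work is that of Carpenter and Alfriend [14]. For orbits of any eccentricity, they relate random semi-major axis errors to along-track drift and to the time between maneuvers. The inverse relation between drift and coasting time is therefore known. So are the growth of renewal counts with infinite mean [15] and the idea of randomizing a velocity until it happens to be small, which underlies subrecoil laser cooling [16]. To our knowledge, the minimum number of firings over all feedback policies has not been determined.

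In this work we determine it for an additive error that, as in [1], is switched on by the trigger.

- Theorem 1 classifies all controllable discrete-time linear plants, for i.i.d. bounded errors with a bounded density and a large enough region. Without process noise, $H/\ln H$ is the only growth rate between zero and linear. In that intermediate class, small process noise of size $\varepsilon$ gives a minimal long-run rate of order $1/\ln(1/\varepsilon)$.
- Theorem 2 shows that a linear gain and a static ellipsoidal trigger attain the optimal order for the HCW model, even with small sensor noise. It requires nonresonant sampling and an along-track error density bounded below near zero. By contrast, the designs certified in [1] fire at a positive rate.
- Theorem 3 gives the leading constant for the unperturbed two-body problem, for any eccentricity below one, small isotropic errors and a small region. The policy attaining it uses exact state knowledge and respects a minimum impulse bit and a saturation bound.

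Section 2 states the problem and Section 3 introduces the three classes of plants. Section 4 proves the classification. Section 5 treats the linear and nonlinear orbital models, and Section 6 concludes.

**Notations.** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\rho(A)$ is the spectral radius. We set $1/0=\infty$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the horizon, on $\varepsilon$, on the policy or on the index of a firing.

## 2 Problem statement

### 2.1 Impulsive model with execution errors

Consider
$$
x_{k+1}=Ax_k+\sigma_kB(u_k+\xi_k)+w_k, \tag{1}
$$
with state $x_k\in\mathbb R^{n_x}$, trigger $\sigma_k\in\{0,1\}$ and command $u_k\in\mathbb R^{n_u}$. We say that the system *fires* when $\sigma_k=1$ and *coasts* otherwise.

**Assumption 1.** The pair $(A,B)$ is controllable. The errors $\xi_k$ are i.i.d., have a bounded density on $\mathbb R^{n_u}$, and satisfy $|\xi_k|\le\delta$. The process noise is a deterministic sequence, unknown to the controller, with $|w_k|\le\varepsilon$.

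The motivating plant is the HCW system
$$
\ddot r_x=3n^2r_x+2n\dot r_y,\qquad \ddot r_y=-2n\dot r_x,\qquad \ddot r_z=-n^2r_z, \tag{2}
$$
with $x=[r_x,r_y,r_z,v_x,v_y,v_z]^\top$. If $A_c$ is its state matrix, velocity impulses at the sampling instants give $A=\mathrm e^{A_cT}$ and $B=A\,[\,0\ \ I\,]^\top$.

### 2.2 Formulation of the minimum-firing problem

A *policy* selects $(\sigma_k,u_k)$ from $x_0,\dots,x_k$, with arbitrary memory and independent randomization. Let $\mathcal F_k$ denote all the information up to and including this decision. The error $\xi_k$ is independent of $\mathcal F_k$.

Fix $x_0$ and $R$. A policy is *admissible* if, for every allowed sequence $w$, almost surely $|x_k|\le R$ for $0\le k\le H$. We study
$$
\mathcal N(H,\varepsilon)=\inf_{\text{admissible policies}}\ \sup_w\ \mathbb E N_H,\qquad N_H=\sum_{k=0}^{H-1}\sigma_k .
$$
Throughout, we write $L=\min(H,1/\varepsilon)$.

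## 3 Drift model

On the generalized eigenspaces of $A$ with eigenvalues of modulus one, let $D$ be the nilpotent part of the Jordan decomposition of $A$. On the other generalized eigenspaces, let $D=0$. The matrix $D$ is real and is a polynomial in $A$. We call it the *drift matrix* of $A$, and we call $Dx$ the *drift* of $x$.

We distinguish three classes of controllable pairs.

- **Class I:** $\rho(A)\le1$ and $D=0$. Equivalently, every free motion is bounded.
- **Class II:** $\rho(A)=1$, $D^2=0$, $\operatorname{rank}(DB)=1$, and $A^qD=D$ for some integer $q\ge1$.
- **Class III:** all other pairs.

In Class II, free motions grow at most linearly. A firing changes the drift in only one direction, and the free evolution of the drift is periodic.

## 4 Minimum number of firings

### 4.1 Preliminary lemmas

The first lemma describes free motions. The second limits how accurately a firing can be aimed, and the third converts coasting times into counts.

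**Lemma 1.** *Let $(A,B)$ be controllable and $k\ge1$. Then $\|A^k\|\le C\|A^kB\|$. If $\rho(A)>1$ or $D^2\neq0$, then $\|A^k\|\ge ck^2$. Otherwise, $A$ is diagonalizable over $\mathbb C$ on $\operatorname{im}D$, with eigenvalues of modulus one, and*
$$
ck|Dx|-C|x|\le|A^kx|\le C\big(|x|+k|Dx|\big). \tag{3}
$$

*Proof.* The controllability matrix has a right inverse, and $A^kA^jB=A^jA^kB$. This gives the first claim. The second follows from the Jordan form. In the remaining case, $S=A-D$ has bounded powers and $A^k=S^k+kS^{k-1}D$. On $\operatorname{im}D$, the matrix $S$ equals $A$ and is diagonalizable with unimodular eigenvalues. This gives (3). $\square$

**Lemma 2.** *Under Assumption 1, every nonzero linear form of $\xi_k$ has a bounded density. For every nonzero matrix $G$, vector $z$ and $r>0$,*
$$
\mathbb P(|z+G\xi_k|\le r)\le Cr/\|G\|.
$$
*If $\operatorname{rank}G\ge2$, this probability is also at most $C_Gr^2$, with $C_G$ independent of $z$ and $r$.*

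*Proof.* Since the density and support are bounded, all one- and two-dimensional orthogonal projections of $\xi_k$ have uniformly bounded densities. The event confines the component of $\xi_k$ along a right singular vector with singular value $g>0$ to an interval of length $2r/g$. Apply this to the first singular vector, or to the first two. $\square$

**Lemma 3 (Wald's argument).** *Let $0\le s_1\le s_2\le\dots$ be random times, with $s_i$ measurable for a $\sigma$-field $\mathcal G_i$. Put $\nu=\#\{i:s_i<H\}$ and $Y_i=\min(s_{i+1}-s_i,\Lambda)$, where $\Lambda>0$.*

*(a) If $\mathbb E[Y_i\mid\mathcal G_i]\ge m$ on $\{s_i<H\}$ for all $i$, then $\mathbb E\nu\le(H+\Lambda)/m$.*

*(b) If $\Lambda=H$, $s_1\le k_0$, and $\mathbb E[Y_i\mid\mathcal G_i]\le m$ on $\{s_i<H\}$ for all $i$, then $\mathbb E\nu\ge(H-k_0)/m$.*

*Proof.* The sum $\sum_{i:s_i<H}Y_i$ is at most $H+\Lambda$. If $\Lambda=H$ and $\nu<\infty$, it is at least $H-s_1$. Take expectations term by term. Part (b) is trivial if $\mathbb P(\nu=\infty)>0$. $\square$

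### 4.2 Main result

**Theorem 1.** *Let Assumption 1 hold and fix $x_0$. In Classes II and III, assume that the sequence $A^kx_0$ is unbounded. There is $R_0$ such that, for each $R\ge R_0$, there are $c,C,H_0,\varepsilon_0>0$ for which the following hold whenever $H\ge H_0$ and $0\le\varepsilon\le\varepsilon_0$.*

*C1) In Class I, $\mathcal N(H,\varepsilon)\le C\varepsilon H$.*

*C2) In Class II,*
$$
\frac{cH}{\ln\min(H,1/\varepsilon)}\le\mathcal N(H,\varepsilon)\le\frac{CH}{\ln\min(H,1/\varepsilon)} .
$$

*C3) In Class III, $cH\le\mathcal N(H,\varepsilon)\le H$.*

*The upper bounds are attained by policies that do not depend on $H$ and whose commands are uniformly bounded.*

*Proof.* Steps 1–3 prove the lower bounds. Steps 4 and 5 construct the policies.

***Step 1: Length of a coast.*** Fix an admissible policy and a sequence $w$. Let $t_1<t_2<\dots$ be the firing times before $H$, and set $t_j=H$ for $j>N_H$. Put $\tau_j=t_{j+1}-t_j$. All conditional statements below are made on $\{t_j<H\}$.

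Choose $k_0$ with $|A^{k_0}x_0|>R+1$. For small $\varepsilon$ and $H\ge k_0$, admissibility forces $t_1\le k_0$.

If $\tau_j>k$, then $x_{t_j+1+k}=z+A^kB\xi_{t_j}$ for an $\mathcal F_{t_j}$-measurable vector $z$, and this state has norm at most $R$. Lemmas 1 and 2 give
$$
\mathbb P(\tau_j>k\mid\mathcal F_{t_j})\le C/\|A^k\|. \tag{4}
$$

For Class III we take $w=0$. If $\rho(A)>1$ or $D^2\ne0$, the right side of (4) is at most $C/k^2$. Then $\mathbb E[\tau_j\mid\mathcal F_{t_j}]\le C$, and Lemma 3(b) gives $\mathbb EN_H\ge cH$.

Suppose next that $\rho(A)\le1$ and $D^2=0$. Both $x_{t_j+1}$ and $A^{\tau_j-1}x_{t_j+1}$ have norm at most $R$, so (3) gives
$$
\tau_j\,|Dx_{t_j+1}|\le C. \tag{5}
$$
If $\operatorname{rank}(DB)\ge2$, Lemma 2 with $G=DB$ again gives $\mathbb P(\tau_j>k\mid\mathcal F_{t_j})\le C/k^2$, and so $\mathbb EN_H\ge cH$.

By controllability, $DB=0$ implies $D=0$. Only one case of Class III remains.

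***Step 2: Rank one with aperiodic drift.*** Assume $\rho(A)=1$, $D^2=0$, $\operatorname{rank}(DB)=1$, and $A^qD\ne D$ for all $q\geq1$. We keep $w=0$.

The restriction of $A$ to $\operatorname{im}D$ has an eigenvalue $\mathrm e^{\mathrm i\theta}$ that is not a root of unity. Composing a corresponding left eigenvector with $D$ gives a nonzero real-linear map $\zeta:\mathbb R^{n_x}\to\mathbb C$ with
$$
\zeta A=\mathrm e^{\mathrm i\theta}\zeta,\qquad|\zeta x|\le C|Dx|.
$$
Controllability gives $\zeta B\neq0$. Since $DB$ has rank one, we can multiply $\zeta$ by a complex constant so that $\zeta B$ is real.

Write $\zeta x_{t_j+1}=s_j+\mathrm i d_j$. A firing changes only the real part. Thus $d_j$ is $\mathcal F_{t_j}$-measurable, while $s_j$ has a conditional density bounded by a constant $F$. By (5), we can scale $\zeta$ so that
$$
|s_j|\le1/\tau_j,\qquad|d_j|\le1/\tau_j. \tag{6}
$$
On $\{t_{j+1}<H\}$, the free dynamics give
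$$
d_{j+1}=s_j\sin(\tau_j\theta)+d_j\cos(\tau_j\theta). \tag{7}
$$

A long coast requires a small $d_j$. We show that no choice of firing times makes $d_j$ small often enough. Define
$$
p_j(y)=\mathbb P\big(t_j<H,\ |d_j|\le\mathrm e^{-y}\big),\qquad I_j=\int_0^{\ln H}p_j(y)\,dy .
$$
By (6), $\mathbb P(\tau_j\ge k\mid\mathcal F_{t_j})$ is at most $2F/k$, and it vanishes for $k>\min(H,1/|d_j|)$. Summing over $k$ and taking expectations,
$$
\mathbb E\tau_j\le2F(1+I_j). \tag{8}
$$

Fix an integer $m\ge12F$. Put $h=\mathrm e^{-y/3}$ and assume first that $h\le1/2$. The event $\{t_{j+1}<H,\ |d_{j+1}|\le h^3\}$ is covered by three cases.

- *Case $\tau_j\le m$.* Since $\sin k\theta\ne0$ for $k\ge1$, equation (7) confines $s_j$ to $m$ intervals of length at most $Ch^3$, all determined by $\mathcal F_{t_j}$. The probability is at most $Ch^3$.
- *Case $\tau_j>m$ and $|d_j|\le h$.* Then $|s_j|\le1/m$. The probability is at most $(2F/m)\,p_j(y/3)\le p_j(y/3)/6$.
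- *Case $|d_j|>h$.* Then $\tau_j<1/h$. Moreover $|\sin\tau_j\theta|\ge h/2$, since otherwise (6) and (7) would give $|d_{j+1}|>3h/4-h/2\ge h^3$. Hence $s_j$ lies in one of at most $1/h$ intervals of length at most $4h^2$, all determined by $\mathcal F_{t_j}$. The probability is at most $4Fh$.

It follows that
$$
p_{j+1}(y)\le C\mathrm e^{-y/3}+\tfrac16\,p_j(y/3).
$$
Taking $C\ge2$ makes this valid for $h>1/2$ as well. Integration gives $I_{j+1}\le3C+I_j/2$. Since $I_1\le\ln H$, inequality (8) yields
$$
\sum_{j\le J}\mathbb E\tau_j\le C(J+\ln H).
$$

If $N_H\le J$, then $\sum_{j\le J}\tau_j\ge H-k_0$. Take $J=\lfloor cH\rfloor$ with $c$ small. For large $H$, Markov's inequality gives $\mathbb P(N_H\le J)\le1/2$. This completes the lower bound in C3.

***Step 3: Lower bound in Class II.*** Choose a nonzero $v\in\operatorname{im}D$, and let $w_k$ be the minimum-norm solution of $Dw_k=\varepsilon A^{k+1}v$. The sequence $A^kv$ is periodic and never zero, so $|w_k|\le\varepsilon$ if $v$ is small. Along a coast,
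$$
Dx_{s+k}=A^kDx_s+k\varepsilon A^{s+k}v .
$$
The left side and the first term on the right are bounded. Therefore $\tau_j\le CL$.

By (3), $\|A^k\|\ge ck$. Summing (4) over $k\le CL$ gives $\mathbb E[\tau_j\mid\mathcal F_{t_j}]\le C\ln L$. Lemma 3(b) proves the lower bound in C2.

***Step 4: Policies for Classes I and III, and for Class II with $q=1$.*** In this step and the next, constants do not depend on $R$. The resulting bound on the state defines $R_0$.

Choose $K$ with $(A+BK)^{n_x}=0$. A *burst* consists of $n_x$ consecutive firings with $u=Kx$. After a burst, $|x|\le C$ regardless of the state at which it began. During a burst, the state is bounded in terms of its initial value.

In Class III, fire at every step. In Class I, alternate $\lceil1/\varepsilon\rceil$ coasting steps with one burst, starting with a coast. The powers of $A$ are bounded, so the state stays bounded, and $N_H\le n_x\varepsilon H$.

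Now consider Class II with $AD=D$. Controllability gives $\operatorname{im}D=\operatorname{im}(DB)$. Hence $D=v\beta$ for a vector $v$ and a row $\beta$ with $\beta A=\beta$ and $\beta B\ne0$. Let $a$ be a Lebesgue point at which the density of $\beta B\xi$ is positive. Then
$$
\mathbb P(|\beta B\xi-a|\le s)\ge cs,\qquad0<s\le1. \tag{9}
$$
Repeat the following cycle.

1. Perform a burst.
2. Fire once, using the minimum-norm command that satisfies $\beta(Ax+Bu)=-a$. Let $x'$ be the resulting state.
3. Coast for $\lfloor\min(1/|\beta x'|,\varepsilon^{-1/2})\rfloor$ steps.

We have $|x'|\le C$ in every cycle. After $k$ steps of the coast, (3) bounds the state by $C(1+k|\beta x'|+\varepsilon k^2)\le C$. Thus all states and commands are uniformly bounded.

Also $\beta x'=\beta B\xi-a+\beta w$. Let $m$ be an integer with $1\le m\le\sqrt L$. For small $\varepsilon$ we have $|\beta w|\le1/(2m)$. By (9), the coast lasts at least $m$ steps with conditional probability at least $c/m$.

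The cycle length, truncated at $H$, therefore has conditional mean at least $c\ln L$. Each cycle contains $n_x+1$ firings, so Lemma 3(a) with $\Lambda=H$ gives $\mathbb EN_H\le CH/\ln L$.

***Step 5: Class II with arbitrary $q$.*** We split the plant into $q$ systems that fire at different times modulo $q$.

Let $\mathcal V$ be the reachable subspace of $(A^q,B)$. The drift matrix of $A^q$ is $qA^{q-1}D$. It squares to zero, is fixed by $A^q$, and has rank one on $\operatorname{im}B$. Its restriction to $\mathcal V$ is the drift matrix of $A^q|_{\mathcal V}$. Hence Step 4 applies to the controllable pair $(A^q|_{\mathcal V},B)$.

Controllability of $(A,B)$ gives $\sum_{j=0}^{q-1}A^j\mathcal V=\mathbb R^{n_x}$. Extend a basis of $\mathcal V$ by vectors from the other summands. This gives linear maps $\Pi_j:\mathbb R^{n_x}\to A^j\mathcal V$ with $\sum_j\Pi_j=I$ and $\Pi_j|_{\mathcal V}=0$ for $j\neq0$.

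With the subscripts of $\Pi$ read modulo $q$, the controller computes, for $0\le i<q$,
$$
z^i_0=\Pi_{-i}x_0,\qquad z^i_{k+1}=Az^i_k+\Pi_{k+1-i}(x_{k+1}-Ax_k).
$$
By induction, $x_k=\sum_iz^i_k$ and $z^i_k\in A^{(k-i)\bmod q}\mathcal V$.

Since $\operatorname{im}B\subset\mathcal V$, a firing at time $k$, together with its error, affects only the component $i\equiv k+1$. At times $k\equiv i$ we obtain
$$
z^i_{k+q}=A^qz^i_k+\sigma_{k+q-1}B(u_{k+q-1}+\xi_{k+q-1})+\tilde w^i_k,
$$
where $\tilde w^i_k\in\mathcal V$ is deterministic and $|\tilde w^i_k|\le C\varepsilon$.

Do not fire before time $q-1$, and run the policy of Step 4 on each of these $q$ systems. Each component stays bounded, including between its sampling times. Each uses at most $CH/\ln L$ firings in expectation. Summing over $i$ completes the proof. $\square$

**Remark 1.** Steps 1–3 use only uniform bounds on the conditional support and density of the error. The lower bounds therefore remain valid when the error law depends on the command or on the past, provided those bounds hold. They also apply under any further restriction on commands or measurements.

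### 4.3 Discussion on Theorem 1

#### 4.3.1 Interpretation

In Class II, a well-aimed firing produces a coast longer than $k$ steps with probability of order $1/k$. This tail is just heavy enough to have infinite mean. If a firing disturbs two drift directions, the tail is at most $C/k^2$ and the mean is finite.

The periodicity condition is a separate obstruction. Let $\Theta$ be the planar rotation by $\theta\in(0,\pi)$, and take
$$
A=\begin{bmatrix}\Theta&I\\0&\Theta\end{bmatrix},\qquad B=[\,0\ \ 0\ \ 0\ \ 1\,]^\top .
$$
Without process noise, this plant admits a vanishing firing rate exactly when $\theta/\pi$ is rational. In that case the controller can correct one drift component without disturbing the other.

#### 4.3.2 Fuel and saturation

A bounded density implies $\inf_u\mathbb E|u+\xi|>0$, and the constructed commands are bounded. The least expected total impulse $\sum_{k<H}\sigma_k|u_k+\xi_k|$ therefore obeys the bounds of Theorem 1, with other constants.

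Scaling $x_0$, the errors and the process noise by a common factor scales the states and commands of the correspondingly rescaled policy. Any given saturation is thus inactive when these data are small enough.

#### 4.3.3 Minimum impulse bit

When errors are proportional to the command, a minimum impulse bit changes the order of the count.

**Corollary 1.** *Consider a Class II plant with $\varepsilon=0$ and $A^kx_0$ unbounded. Let the delivered impulse be $u_k+|u_k|\xi_k$, with $\xi_k$ as in Assumption 1. Let $\delta$ be small and let $R$ and $H$ be large. With unrestricted commands, $C\ln H$ firings suffice. If every firing must satisfy $0<\underline u\le|u_k|\le\bar u$, every admissible policy has $\mathbb EN_H\ge cH/\ln H$.*

*Proof.* In a suitable norm, the nilpotent matrix $A+BK$ has gain at most $1/4$. For small $\delta$, each firing with $u=Kx$ at least halves that norm of the state. After $\lceil\log_2H\rceil$ firings we have $|x|\le C/H$, and (3) allows coasting until time $H$. The second claim follows from Remark 1. $\square$

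## 5 Application to spacecraft hovering

### 5.1 Linear model

Assume $nT\notin\pi\mathbb Z$. For system (2), define
$$
\beta x=v_y+2nr_x,\qquad\alpha=r_y-2v_x/n,\qquad p=r_x-2\beta x/n .
$$
In free motion, $\beta x$ is constant and $\dot\alpha=-3\beta x$. The pairs $(p,v_x)$ and $(r_z,v_z)$ are oscillators of frequency $n$. Also $\beta B=[\,0\ \ 1\ \ 0\,]$.

On $\ker\beta$, the radial input controls $(\alpha,p,v_x)$, whose sampled eigenvalues $1,\mathrm e^{\pm\mathrm inT}$ are distinct. The normal input controls $(r_z,v_z)$. Hence $(A,B)$ is controllable.

The vector $Dx$ has the single nonzero component $r_y=-3T\beta x$. The HCW model is therefore in Class II, with $q=1$. In contrast, three-axis motion in free space has $\operatorname{rank}(DB)=3$ and is in Class III.

Choose the first and third rows of $K$ to be deadbeat on $\ker\beta$, and let its second row be $-\beta$. Then
$$
\beta(A+BK)=0,\qquad(A+BK)^6=0. \tag{10}
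$$

**Assumption 2.** The density of the along-track error $\xi_y$ is at least $f_0>0$ on an interval $[-h_0,h_0]$.

Let $F$ be an upper bound for this density, and put $h=\min(h_0,1/(8F))$.

**Theorem 2.** *Consider the HCW model with $nT\notin\pi\mathbb Z$, under Assumptions 1 and 2. Let the controller measure $\hat x_k=x_k+\chi_k$, where $\chi_k$ is $\mathcal F_k$-measurable, $|\chi_k|\le\delta$ and $|\beta\chi_k|\le h/4$. Use the static law*
$$
u_k=K\hat x_k,\qquad\sigma_k=1\iff\hat x_k^\top M\hat x_k>1,\qquad M=\frac{I}{b^2}+\frac{\beta^\top\beta}{h^2}.
$$
*For every sufficiently large $b$, all small $\varepsilon\ge0$ and all large $H$, we have $\sup_k|x_k|\le C$ and $\mathbb EN_H\le CH/\ln L$.*

*Proof.* A coasting step starts from $|x|\le b+\delta$. Every run of firings therefore starts from a uniformly bounded state, and (10) keeps the state bounded during the run.

After a firing,
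$$
\beta x_{k+1}=\xi_{y,k}-\beta\chi_k+\beta w_k .
$$
With conditional probability at least $1-4Fh\ge1/2$, this exceeds $2h$ in absolute value, which forces another firing. Starting at any firing, six consecutive firings thus occur with probability at least $2^{-5}$. After them, (10) gives $|x|\le C_1$, with $C_1$ independent of $b$.

Let $m$ be an integer with $1\le m\le\sqrt L$. At the sixth firing, the event $|\xi_y-\beta\chi|\le h/(4m)$ has conditional probability at least $f_0h/(2m)$. On this event, $m$ steps of coasting satisfy
$$
|\hat x|\le C_2,\qquad|\beta\hat x|\le h/2+C\sqrt\varepsilon\le3h/4,
$$
where $C_2$ is independent of $b$ by (3). If $b\ge2C_2$, then $\hat x^\top M\hat x\le1/4+9/16<1$, so the law does coast during these steps.

Group the firings into successive blocks of six. The time between the starts of consecutive blocks is at least $m$ with conditional probability at least $c/m$. Lemma 3(a) concludes the proof. $\square$

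**Remark 2.** The certificate of [1, Theorem 1] is a function with $c|x|^2\le V(x)\le C|x|^2$ that contracts by a fixed factor at every undisturbed coasting step. For the HCW model, $|A^kx|\ge c|x|/(1+k)$. Coasts from nonzero states therefore have uniformly bounded length. Under (1), with exact measurements, $\varepsilon=0$ and $x_0\ne0$, the state is almost surely never zero. Every such design thus fires at a positive rate, whereas the rate in Theorem 2 tends to zero.

The common trigger is itself a limitation. Suppose that three perfectly aligned thrusters can be triggered separately. The input term becomes $B\Sigma_k(u_k+\xi_k)$, where $\Sigma_k$ is diagonal with entries in $\{0,1\}$, and $N_H$ counts the instants with $\Sigma_k\ne0$.

**Proposition 1.** *Consider the HCW model with $nT\notin\pi\mathbb Z$ and separate triggers, under Assumptions 1 and 2. If $\varepsilon=0$, $\beta x_0\neq0$, and $R$ and $H$ are large, the least expected count lies between $c\sqrt H$ and $C\sqrt H$.*

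*Proof.* Fire all thrusters with $u=Kx$ until $|\beta x|\le H^{-1/2}$. This takes at most $C\sqrt H$ firings on average. Then turn off the along-track thruster, which freezes $\beta x$. Alternate $\lceil\sqrt H\rceil$ coasting steps with six firings of the other two thrusters, using the same gain. The omitted command $-\beta x$ acts as a bounded error, so (3) and (10) keep the state bounded. This proves the upper bound.

Conversely, $\beta x$ changes only at along-track firings. With probability at least $1/2$, none of the first $J$ such firings produces $|\beta x|<1/(4FJ)$. On that event, $N_H\le J$ implies by (5) that every interval between firings has length at most $CJ$. Hence $H\le CJ(J+1)$. For $J=\lfloor c\sqrt H\rfloor$ with $c$ small this is impossible, so $\mathbb EN_H\ge J/2$. $\square$

### 5.2 Nonlinear model

Let both spacecraft obey the two-body equation. Choose units in which the gravitational parameter and the target's semi-major axis equal one:
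$$
\ddot{\mathbf r}=-\mathbf r/|\mathbf r|^3 .
$$
The target $\mathbf r_*(t)$ has eccentricity $e\in[0,1)$ and period $2\pi$, and it is at apoapsis at $t=0$. Its apoapsis and periapsis speeds satisfy
$$
v_av_p=1. \tag{11}
$$
For a circular orbit, any two opposite points serve as the apsides.

At its $j$th firing, the chaser's velocity jumps by $u_j+\xi_j$. The firing time and the command are chosen causally, with exact knowledge of the state. A policy is admissible if almost surely $|\mathbf r(t)-\mathbf r_*(t)|\le R$ for all $t\ge0$. Let $N(t)$ be the number of firings before $t$.

**Assumption 3.** The errors $\xi_j\in\mathbb R^3$ are i.i.d. and rotation invariant, with $|\xi_j|\le\delta$ and
$$
\eta:=\big(\mathbb E|\xi_j|^{-1}\big)^{-1}>0 .
$$
The initial relative position and velocity have norm at most $\delta$, and the chaser's initial period differs from $2\pi$.

**Theorem 3.** *There is a constant $C_e$, depending only on $e$, with the following property. Let Assumption 3 hold, and suppose that $\kappa:=C_e(R+\delta/R)\le1/2$.*

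*C1) Every admissible policy satisfies*
$$
\liminf_{t\to\infty}\frac{\ln t}{t}\,\mathbb EN(t)\ge(1-\kappa)\frac{3\eta}{R}.
$$

*C2) There is an admissible policy, with firings at least half a period apart and commands $\delta\le|u_j|\le C_e\delta$, such that*
$$
\limsup_{t\to\infty}\frac{\ln t}{t}\,\mathbb EN(t)\le(1+\kappa)\frac{3\eta}{R}.
$$

*Proof.* In this proof, $c$, $C$ and the constants in $O(\cdot)$ depend only on $e$. Taking $C_e$ large makes $R$ and $\delta/R$ as small as needed.

***Step 1: Speed and period after a firing.*** Let $\mathbf v$ be the aimed velocity, with $|\mathbf v|>\delta$. Given $|\xi|$, the cosine of the angle between $\xi$ and $\mathbf v$ is uniform on $[-1,1]$. The resulting speed $v=|\mathbf v+\xi|$ therefore has density
$$
f(v)=\frac{v}{2|\mathbf v|}\,\mathbb E\Big[|\xi|^{-1}\,\mathbf 1\big\{|\xi|\ge\big|v-|\mathbf v|\big|\big\}\Big]\le\frac{1+\delta/|\mathbf v|}{2\eta}. \tag{12}
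$$
By monotone convergence, $f(v)\to1/(2\eta)$ as $v\to|\mathbf v|$.

At position $\mathbf r$, the semi-major axis is $a=(2/|\mathbf r|-v^2)^{-1}$ and the period is $P=2\pi a^{3/2}$. Thus
$$
\partial P/\partial v=3Pav. \tag{13}
$$
We write $\Delta=P-2\pi$.

***Step 2: Probability of a long coast.*** Condition on the time $t_j$, the position and the aimed velocity of a firing. For $s\ge10\pi$, let $G_s$ be the set of errors for which the subsequent free motion stays within $R$ of the target on $[t_j,t_j+s]$. We may assume that $G_s$ is nonempty.

For $\xi\in G_s$, the relative position is at most $R$ and the relative acceleration is at most $CR$. By Taylor's formula, the relative velocity is at most $CR$ on the whole interval. In particular, the chaser's orbit is elliptic and $|\Delta|\le CR$.

Let $T_0<\dots<T_m$ be the target's periapsis times in $[t_j+2\pi,\ t_j+s-2\pi]$. Then $2\pi m\ge s-8\pi$. Let $\mathbf e$ be the unit vector along its periapsis velocity, and put
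$$
y_i=\mathbf e^\top\big(\mathbf r(T_i)-\mathbf r_*(T_i)\big)\in[-R,R].
$$
Periodicity of the chaser gives $\mathbf r(T_{i+1})=\mathbf r(T_i-\Delta)$. Between $T_i$ and $T_i-\Delta$, its velocity is $v_p\mathbf e+O(R)$. Hence
$$
y_{i+1}-y_i=-v_p\Delta\,(1+O(R)).
$$
Summing over $i$ gives
$$
|mv_p\Delta-y_0|\le R+CR^2. \tag{14}
$$

The flow over a time at most $4\pi$ is uniformly Lipschitz near the target orbit. So $y_0$ varies by at most $C\delta$ as $\xi$ ranges over $G_s$. By (14), all the corresponding values of $\Delta$ lie in one interval of length
$$
\frac{2R+C(R^2+\delta)}{mv_p}.
$$

The corresponding speeds are within $CR$ of the target's speed at $t_j$, which is at least $v_a$. On this range, (13) gives $\partial P/\partial v\ge6\pi v_a(1-CR)$. By (11), these speeds lie in an interval of length at most $R\,(1+C(R+\delta/R))/(3\pi m)$. Now (12) yields
$$
\mathbb P(G_s)\le\frac{\gamma_+}{s-8\pi},\qquad\gamma_+=\frac{R}{3\eta}\big(1+C(R+\delta/R)\big). \tag{15}
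$$

***Step 3: Proof of C1.*** The argument for (14) also applies to the initial free motion. Since its $\Delta$ is nonzero, the first firing must occur by a fixed finite time.

By (15), the time between consecutive firings, truncated at $t$, has conditional mean at most $(\gamma_++o(1))\ln t$, uniformly over firings. Lemma 3(b) proves C1.

***Step 4: Construction of the policy.*** The chaser fires only when it passes through the inertial point $\bar{\mathbf r}=\mathbf r(0)$. Since Keplerian ellipses are closed, it returns to this point after every revolution, whatever the last error was.

Let $\theta_m$ be the time of the $m$th return, with $\theta_0=0$, and define the lag $\phi_m=\theta_m-2\pi m$. Each revolution adds the current $\Delta$ to the lag.

Let $\bar v=v_a+O(\delta)$ be the speed at $\bar{\mathbf r}$ that gives period $2\pi$. Choose two vectors $\mathbf v^\pm=\dot{\mathbf r}_*(0)+O(\delta)$ of length $\bar v$, at distance $2\delta$ from each other. We use two kinds of firing.

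- A *trial* aims at whichever of $\mathbf v^\pm$ is farther from the current velocity. By (12), the law of the resulting $\Delta$ is the same for all trials. Fix $h_1>0$ with $\mathbb P(|\Delta|\le h_1)\le\delta/R$. A trial is *accepted* if $|\Delta|\le h_1$.
- A *recovery* aims along $\mathbf v^+$ with speed $\bar v-2\delta\operatorname{sign}\phi$. For every error, the resulting $\Delta$ has sign opposite to $\phi$. The chaser then coasts until the lag changes sign, and makes a trial at that passage.

Set $\Phi=(R-C_1\delta)/v_p$, with $C_1$ chosen below. The policy starts with a trial. At each later passage outside a recovery, it starts a recovery if $|\phi|>\Phi$. Otherwise it makes a trial, unless the last firing was an accepted trial, in which case it coasts.

Every velocity at $\bar{\mathbf r}$ is within $C\delta$ of $\dot{\mathbf r}_*(0)$. Thus $|u_j|\le C\delta$, $|\Delta|\le C\delta$ and $|\phi_m|\le\Phi+C\delta$. In particular, firings are more than $\pi$ apart.

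A trial has $|u_j|\ge\delta$ by the choice of aim. So does a recovery, because it follows a trial and the current speed is then within $\delta$ of $\bar v$.

During the revolution starting at $\theta_m$, smooth dependence on initial data gives $|\mathbf r(\theta_m+s)-\mathbf r_*(s)|\le C\delta$. Also $\mathbf r_*(\theta_m+s)=\mathbf r_*(s+\phi_m)$. The separation is therefore at most $v_p|\phi_m|+C\delta$. This is at most $R$ when $C_1$ is large enough, so the policy is admissible.

***Step 5: Proof of C2.*** By (12) and (13), the density of $\Delta$ after a trial tends to $1/(12\pi\eta\bar v)$ at zero.

Consider a trial at lag $\phi\in[-\Phi,\Phi]$ and an integer $m\ge2\Phi/h_1$. If $|\phi+m\Delta|\le\Phi$, the trial is accepted and the chaser coasts for at least $m$ revolutions. These last at least $2\pi m-2\Phi$.

The condition places $\Delta$ in an interval of length $2\Phi/m$ containing zero. Uniformly in $\phi$, its probability as $m\to\infty$ is
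$$
(1+o(1))\,\frac{\gamma_-}{2\pi m},\qquad\gamma_-=\frac{\Phi}{3\eta\bar v}=\frac{R}{3\eta}\big(1+O(\delta/R)\big),
$$
where we used (11).

The time to the next trial, truncated at $\Lambda=t/\ln t$, thus has conditional mean at least $(\gamma_--o(1))\ln t$. By Lemma 3(a), the expected number of trials before $t$ is at most
$$
(1+o(1))\,\frac{t}{\gamma_-\ln t}.
$$

It remains to count recoveries. The lag is $O(\delta)$ initially and at the end of each recovery. Before the next recovery there must be either an accepted trial or at least $cR/\delta$ rejected trials. Each trial is accepted with conditional probability at most $\delta/R$. The expected number of recoveries before $t$ is therefore at most $C\delta/R$ times the expected number of trials. This proves C2. $\square$

**Remark 3.** The eccentricity cancels because of (11). A time lag produces the largest separation at periapsis, by the factor $v_p$. An execution error changes the period least at apoapsis, by the factor $v_a$. The policy fires at apoapsis, so only the product of these factors remains.

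## 6 Conclusions

With noisy thrusters and a common trigger, the least number of firings needed to confine a controllable linear plant to a large region has three possible orders in the absence of process noise. The HCW model belongs to the intermediate class, and a static quadratic trigger attains its optimal order $H/\ln H$ under Assumption 2. For unperturbed Keplerian motion with small isotropic errors and a small region, the leading term is $3\eta t/(R\ln t)$ at every eccentricity below one.

These results are asymptotic. The saving over a constant firing rate is logarithmic, and Theorem 1 shows how process noise caps it. Proposition 1 shows that separately triggered, perfectly aligned thrusters can save much more. The classification of plants with several triggers remains open, as does the leading constant under perturbations such as oblateness.
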